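# Order-Optimal Self-Weights and Application to Average Consensus in Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a broadcast linear iteration, each node keeps a fraction of its value and splits the rest equally among its out-neighbors. These self-weights have been used to scale the weight matrix to doubly stochastic form. We ask how fast the iteration can be made if they are chosen for speed instead, and we answer up to a universal constant for every fixed strongly connected directed graph. The best mixing time is of order $H$, the largest expected time that the random walk on the graph needs to reach a set of stationary probability at least one half. Time-invariant self-weights, computed centrally in cubic time, attain this order, and no time-varying nonnegative weights of the same form improve on it. The result holds for every finite irreducible Markov chain, without reversibility. If no stationary probability may drop by more than a factor $1+\varepsilon$, with $0<\varepsilon\le1$, the bound becomes $O(H/\varepsilon^2)$, and the exponent is sharp. We also give a distributed, randomized, time-varying rule that loses only a logarithmic factor, provided the nodes share a clock and a constant-factor estimate of $H$.**

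***Index Terms*—Average consensus, directed graph, hitting time, matrix scaling, mixing time.**

## I. Introduction and Background

Many tasks in networked estimation and control reduce to averaging the values held by a set of nodes. A standard approach is a linear iteration, whose speed depends on its weight matrix. For undirected graphs, the choice of fast weights has been studied at length [3], [4].

In a directed graph with broadcast communication, a sender has much less freedom, since all of its out-neighbors receive the same message. Domínguez-García and Hadjicostis [1] worked with the weight matrices

$$P_\Delta=\overline P\Delta+(I-\Delta),\qquad \Delta=\mathrm{diag}(\delta_1,\dots,\delta_n).\tag{1}$$

Here $\overline P$ splits the value of each node equally among its out-neighbors, and $1-\delta_j$ is the self-weight of node $j$. They gave distributed algorithms that drive $P_\Delta$ to doubly stochastic form, and later proved that one of them converges geometrically [2].

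Double stochasticity determines $\Delta$ up to a scalar. It is not needed for averaging, however, because the nodes can run two copies of the iteration and take their ratio [5]. This suggests a question that does not appear to have been asked: *how fast is the fastest matrix of the form (1)?*

Self-weights only delay the flow of values, but delays can help. On a directed cycle with $n$ nodes, equal self-weights give a mixing time of order at least $n^2$, because values circulate many times before they spread out. One very slow node reduces this to order $n$. That remedy is not available in general, since every individual node may be hard to reach. One must slow down enough nodes to disperse the flow, without creating a long delay from any starting node.

Let $H$ be the hitting time described in the abstract. We prove the following for every fixed strongly connected graph.

1. Some $P_\Delta$ has mixing time $O(H)$. No sequence of matrices (1) with $0\le\delta_j\le1$ mixes in fewer than $H/8$ steps.
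2. For $0<\varepsilon\le1$, mixing time $O(H/\varepsilon^2)$ is possible while lowering no stationary probability of $\overline P$ by more than a factor $1+\varepsilon$. Directed cycles show that the exponent cannot be improved.
3. If the nodes share a clock and know $H$ up to a constant factor, a randomized time-varying rule halves the expected $\ell_1$ error in $O(H\log(2+H))$ steps. It uses no identifiers and no extra messages.

The weights in items 1 and 2 are computed from the whole graph.

For reversible chains, it is known that self-weights equal to $1/2$ give a mixing time of order $H$ [6]–[9]. Without reversibility this fails, and the known substitutes average over time or stop the chain at a random time [7], [8], [10], [11]. Item 1 restores the equivalence for the powers of a single matrix. We compare with these works further in Section IV-C.

Section II fixes notation and proves three lemmas. Section III gives the lower bound and shows how a fast matrix yields average consensus. Section IV presents the two algorithms, and Section V concludes.

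## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, a prime for transposition, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector. We set $a^+=\max\{a,0\}$ and $\mathcal Z=\{x:\mathbf 1'x=0\}$. The constants $C,C_0,C_1,C_2$ and those implied by $O(\cdot)$ are universal.

Every $x\in\mathcal Z$ with $\|x\|=1$ is a convex combination of vectors $(e_i-e_l)/2$. For a column stochastic matrix $A$, we may therefore define

$$d(A)=\max_{x\in\mathcal Z,\ \|x\|=1}\|Ax\|=\tfrac12\max_{i,l}\|A(e_i-e_l)\|.$$

This coefficient is submultiplicative. The *mixing time* $\tau(A)$ is the least $k$ with $d(A^k)\le1/2$. It is within a factor of two of the usual total variation mixing time.

### B. Graph Theoretic Notions

Consider a strongly connected directed graph on $n\ge2$ nodes, in which node $j$ has $\mathcal D_j^+$ out-neighbors. Set $\overline P(l,j)=1/\mathcal D_j^+$ if $l$ is an out-neighbor of $j$, and $\overline P(l,j)=0$ otherwise. Our proofs use only that $\overline P$ is irreducible and column stochastic, so they apply to any such matrix.

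Let $\mu$ be the probability vector with $\overline P\mu=\mu$, and let $L=I-\overline P$. Then $L$ maps $\mathcal Z$ bijectively to itself, and we denote the inverse of this map by $L^{-1}$. For every vector $v$,

$$L^{-1}Lv=v-(\mathbf 1'v)\mu.\tag{2}$$

Our bounds are stated in terms of

$$\kappa=\max_{x\in\mathcal Z,\ \|x\|=1}\|L^{-1}x\|=\tfrac12\max_{i,l}\|L^{-1}(e_i-e_l)\|,$$

which is Seneta's condition number of the chain [12]. Note that $\kappa\ge1/2$.

The *random walk* $Y_0,Y_1,\dots$ moves from $j$ to $l$ with probability $\overline P(l,j)$. Let $t_{\mathcal A}$ be the first time $t\ge0$ at which it lies in the set $\mathcal A$. For a probability vector $\nu$, define

$$H_\nu(a)=\max\{\mathbb E_i\,t_{\mathcal A}:\ 1\le i\le n,\ \nu(\mathcal A)\ge a\}.$$

We put $H=H_\mu(1/2)$, and we write $H_{\rm u}$ when $\nu$ is uniform.

### C. Ancillary Results

The first two lemmas are versions of known facts [9]–[11]. We include their short proofs.

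*Lemma 1:* Let $A$ be column stochastic. Suppose that every $x\in\mathcal Z$ equals $(I-A)v$ for some $v$ with $\|v\|\le K\|x\|$. Then $d\big(\frac1T\sum_{t=0}^{T-1}A^t\big)\le2K/T$ for every integer $T\ge1$.

*Proof:* We have $\sum_{t=0}^{T-1}A^tx=v-A^Tv$. ■

*Lemma 2:* For every probability vector $\nu$, we have $\kappa\le H_\nu(1/2)$. Moreover, $\kappa\le H\le2\kappa$.

*Proof:* Let $v=L^{-1}(e_i-e_l)$ and $f=\mathrm{sign}(v)-c\mathbf 1$, where $c$ is chosen so that $\mu'f=0$. Then $f=L'g$ for some $g$, and $\|v\|=f'v=g_i-g_l$. For every nonempty set $\mathcal A$ and every node $j$,

$$g_j=\mathbb E_j\Big[g(Y_{t_{\mathcal A}})+\sum_{t<t_{\mathcal A}}f(Y_t)\Big].$$

Let $m$ be a median of $g$ under $\nu$. Taking $\mathcal A=\{g\le m\}$ gives $g_i\le m+H_\nu(1/2)\max f$. Taking $\mathcal A=\{g\ge m\}$ gives $g_l\ge m+H_\nu(1/2)\min f$. Since $\max f-\min f\le2$, the first claim follows.

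Now let $v_j$ be the expected number of visits to $j$ before $t_{\mathcal A}$, starting from $i$. Then $Lv$ is $e_i$ minus the law of $Y_{t_{\mathcal A}}$. By (2), the vector $v-(\mathbb E_i t_{\mathcal A})\mu\in\mathcal Z$ has norm at most $2\kappa$. Its entries on $\mathcal A$ sum to $-\mu(\mathcal A)\mathbb E_it_{\mathcal A}$. Hence $\mu(\mathcal A)\mathbb E_it_{\mathcal A}\le\kappa$, and so $H\le2\kappa$. ■

The next lemma will be applied to the time between the first and last visits of a walk to a slow node. Each such time may be nearly periodic. The lemma shows that a sum of enough of them is not.

*Lemma 3:* Let $T\ge1$ and $0<\theta\le1$. Let $R_1,\dots,R_N$ be independent nonnegative integer random variables, each with a characteristic function of the form

$$\phi(\omega)=\Big(1+\sum_{t\ge1}b_t(1-e^{\mathrm i\omega t})\Big)^{-1},\qquad b_t\ge0,\quad\sum_t tb_t\le T,\quad b_1\ge\theta T.\tag{3}$$

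The coefficients may differ between variables. If $N\ge C_0/\theta^2$, then the law $f$ of $R_1+\dots+R_N$ satisfies

$$\sum_{t\in\mathbb Z}|f(t)-f(t+s)|\le\tfrac18\qquad\text{for all integers }0\le s\le T.$$

*Proof:* We first remove the terms with $t>T$. Let $\beta=\sum_{t>T}b_t\le1$, and let $\phi_0$ have the form (3) with coefficients $b_t/(1+\beta)$ for $t\le T$ only. Then

$$\phi=\phi_0\cdot\Big(1+\beta-\phi_0\sum_{t>T}b_te^{\mathrm i\omega t}\Big)^{-1}.$$

A geometric series expansion shows that the second factor is a characteristic function. Adding an independent summand cannot increase the quantity to be bounded. After halving $\theta$, we may therefore assume that $b_t=0$ for $t>T$.

Next we bound a single factor. Put $\alpha=\sum_tb_t(1-\cos\omega t)$ and $\gamma=\sum_tb_t\sin\omega t$, so that $|\phi|^{-2}\ge1+2\alpha+\gamma^2$. With $\xi=T|\omega|/\pi$, we claim that

$$|\phi(\omega)|^{-2}\ge1+\theta^2\min\{\xi,\xi^2\},\qquad|\omega|\le\pi.\tag{4}$$

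By symmetry, take $\omega>0$. If $\omega\ge\pi/2$, then $\alpha\ge b_1\ge\theta^2\xi$.

If $\omega<\pi/2$, the terms of $\gamma$ with $t\le\pi/\omega$ are nonnegative, and the first is at least $2\theta\xi$. The remaining coefficients $b_t$ sum to at most $\xi$. The Cauchy–Schwarz inequality and $\sin^2x\le2(1-\cos x)$ then give $\gamma\ge2\theta\xi-\sqrt{2\alpha\xi}$. Thus $\gamma\ge\theta\xi$ or $2\alpha\ge\theta^2\xi$, which proves (4).

The variance corresponding to $\phi$ is $v=\sum_tt^2b_t+(\sum_ttb_t)^2$, and $\theta^2T^2\le v\le2T^2$. For $|\omega|\le1/T$, all angles $\omega t$ lie in $[-1,1]$. Hence

$$|\phi(\omega)|^{-2}\ge1+v\omega^2/2\ge e^{v\omega^2/4},\qquad|\omega|\le1/T.\tag{5}$$

Let $\Phi$ be the product of the $N$ characteristic functions, and let $V$ be the total variance. Put $\Lambda=N\theta^2$, which we may assume is at least $4$. Then $V\ge T^2$. By (4) and Bernoulli's inequality, $|\Phi|\le(1+\Lambda\min\{\xi,\xi^2\}/4)^{-2}$. Since $|1-e^{\mathrm is\omega}|^2\le\min\{4,\pi^2\xi^2\}$, we obtain

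$$|1-e^{\mathrm is\omega}|^2\,|\Phi(\omega)|\le\frac{C_1}{\Lambda(1+T^2\omega^2)},\qquad|\omega|\le\pi.\tag{6}$$

We control a second copy of $|\Phi|$ by Wiener's classical argument for positive definite functions. Each $\phi$ equals $(1-a)/(1-\sum_ta_te^{\mathrm i\omega t})$ with $a_t\ge0$ and $a=\sum_ta_t<1$. By the binomial series, it has a square root with nonnegative summable Fourier coefficients. Multiplying these square roots by their conjugates shows that $|\Phi|$ has such coefficients too. The function $J(\omega)=(1-T|\omega|)^+$ has a nonnegative Fourier transform. Consequently, for every $\omega_0$,

$$\int|\Phi(\omega)|J(\omega-\omega_0)\,d\omega\le\int|\Phi(\omega)|J(\omega)\,d\omega\le\sqrt{8\pi/V},$$

where the last step uses (5). So the integral of $|\Phi|$ over any interval of length $1/T$ is at most $2\sqrt{8\pi/V}$.

Cover $[-\pi,\pi]$ by consecutive intervals of this length, and apply (6) on each. Parseval's identity gives

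$$\sum_t|f(t)-f(t+s)|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm is\omega}|^2|\Phi|^2\,d\omega\le\frac{C_2}{\Lambda\sqrt V}.$$

At most $19\sqrt V$ integers lie within $9\sqrt V$ of the mean of $f$. Since $s\le\sqrt V$, Chebyshev's inequality bounds the sum of $f(t)+f(t+s)$ over all other $t$ by $1/32$. By Cauchy–Schwarz,

$$\sum_t|f(t)-f(t+s)|\le\tfrac1{32}+\sqrt{19C_2/\Lambda}.$$

This is at most $1/8$ when $C_0$ is large enough. ■

## III. Average Consensus via Self-Weight Scaling

This section determines what self-weights cannot achieve, and shows how a rapidly mixing $P_\Delta$ is used for averaging. Such a matrix is constructed in Section IV.

### A. The Linear Iterations

Node $j$ holds a value $u_j$, and the goal is to compute $\overline u=\mathbf 1'u/n$. A *schedule* is a sequence $P[k]=P_{\Delta[k]}=I-L\Delta[k]$ with $0\le\delta_j[k]\le1$. It defines the iterations

$$x[k+1]=P[k]x[k],\quad x[0]=u,\qquad\quad y[k+1]=P[k]y[k],\quad y[0]=\mathbf 1.\tag{7}$$

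In ratio consensus [5], node $j$ estimates $\overline u$ by $x_j[k]/y_j[k]$. In Algorithm 0 of [1], its estimate is $x_j[k]$ itself. For the latter, let $k^*(\eta)$ be the least $k$ for which some schedule, independent of $u$, guarantees

$$\|x[k]-\overline u\mathbf 1\|\le\eta\|u\|\qquad\text{for all }u.$$

If all $\delta_j$ are positive, the stationary vector $\hat\mu$ of $P_\Delta$ satisfies $\hat\mu_j\propto\mu_j/\delta_j$, as in [1, Lemma 1]. In particular, $P_\Delta$ is doubly stochastic exactly when $\delta_j\propto\mu_j$.

### B. A Lower Bound for All Schedules

The following argument counts the total amount sent by each node, like the exit frequency arguments of [11].

*Theorem 1:* There is $u\in\mathcal Z$ with $\|u\|=1$ such that, under every schedule, $\|x[k]\|\ge1-2k/\kappa$ for all $k$. In particular, $d(P[k-1]\cdots P[0])\le1/2$ requires $k\ge\kappa/4\ge H/8$.

*Proof:* Choose $u$ with $\|L^{-1}u\|=\kappa$. We have $u-x[k]=Lv$, where $v=\sum_{t<k}\Delta[t]x[t]$ has norm at most $k$. By (2),

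$$\kappa\le\|L^{-1}Lv\|+\|L^{-1}x[k]\|\le2k+\kappa\|x[k]\|.\qquad■$$

### C. Convergence Analysis of the Consensus Iterations

*Theorem 2:* Let $P=P_\Delta$ with $0<\delta_j<1$ for all $j$. Let $\tau=\tau(P)$, $\hat\mu_{\min}=\min_j\hat\mu_j$, and $0<\eta<1$.

1) Under the constant schedule $P$, every $k\ge\tau\lceil\log_2(2/(\eta\hat\mu_{\min}))\rceil$ satisfies

$$\max_j\big|x_j[k]/y_j[k]-\overline u\big|\le\eta\max_j|u_j-\overline u|.$$

2) We have

$$\tfrac\eta2H_{\rm u}(\eta)\le k^*(\eta)\le\big(\tau+\lceil2H_{\rm u}(\eta/4)\rceil\big)\lceil\log_2(4/\eta)\rceil.$$

*Proof:* For part 1, put $\gamma=d(P^k)\le\eta\hat\mu_{\min}/2$. Each entry of a vector in $\mathcal Z$ is at most half its norm in absolute value. Hence $|x_j[k]-\overline uy_j[k]|\le\frac12\gamma n\max_l|u_l-\overline u|$, and $y_j[k]\ge n\hat\mu_j-\gamma n\ge n\hat\mu_{\min}/2$. Dividing gives the claim.

For the lower bound in part 2, take $u=e_i$ and $k=k^*(\eta)$. Any set $\mathcal A$ with $|\mathcal A|\ge\eta n$ carries mass at least $\eta/2$ under $x[k]$. But $x[k]$ is the law of a particle that follows the random walk with pauses. So from every node, the walk reaches $\mathcal A$ within $k$ steps with probability at least $\eta/2$. Thus $\mathbb E_it_{\mathcal A}\le2k/\eta$.

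For the upper bound, let $m=\lceil\log_2(4/\eta)\rceil$ and use $P$ for $m\tau$ steps. From then on, under any continuation of the schedule,

$$\|x[k]-\overline uy[k]\|\le\tfrac\eta4\|u-\overline u\mathbf 1\|\le\tfrac\eta2\|u\|.$$

Next, apply the filling rule (see [11]) to $y$ for $m\lceil2H_{\rm u}(\eta/4)\rceil$ steps. That is, set $\delta_j[k]=1-1/y_j[k]$ if $y_j[k]>1$, and $\delta_j[k]=0$ otherwise. The excess $r[k]=(y[k]-\mathbf 1)^+$ then satisfies $r[k+1]\le\overline Pr[k]$, and a node with $y_j\ge1$ never drops below $1$.

Let $\mathcal A$ be the set of nodes with $y_j<1$ at the end. The excess vanishes on $\mathcal A$ throughout this stage. If $|\mathcal A|\ge\eta n/4$, Markov's inequality shows that the walk avoids $\mathcal A$ during the stage with probability at most $2^{-m}$. The final excess then has norm at most $\eta n/4$. If $|\mathcal A|<\eta n/4$, the same bound holds, because the total excess equals the total deficit, which is at most $|\mathcal A|$.

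In both cases $\|y-\mathbf 1\|\le\eta n/2$ at the end. Since $|\overline u|\le\|u\|/n$, the result follows. ■

## IV. Self-Weight Scaling for Fast Mixing

### A. Algorithm 1

The algorithm selects a set $\mathcal S$ of slow nodes. A stationary walk of length about $\kappa$ should meet $\mathcal S$ with constant probability. From every starting node, it should meet only a bounded number of distinct members of $\mathcal S$ on average. A selected node is slowed in inverse proportion to the number of times the walk tends to revisit it.

*1) Algorithm Formulation:* Define

$$M=32\kappa,\qquad G=\big(I-(1-\tfrac1M)\overline P\big)^{-1},$$

$$g_j=G(j,j),\qquad q_{ji}=\frac{G(j,i)}{g_j},\qquad w_j=\frac{M\mu_j}{g_j}.$$

Consider the *killed walk*, which is terminated with probability $1/M$ before each move. Starting from $i$, it makes $G(j,i)$ visits to $j$ on average, and it visits $j$ with probability $q_{ji}$. The columns of $G$ sum to $M$, and $G\mu=M\mu$, so $w_j=\sum_iq_{ji}\mu_i$. For $\chi\in[0,1]^n$, let

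$$F(\chi)=\sum_jw_j\chi_j\Big(1-\sum_{l\ne j}q_{lj}\chi_l\Big).$$

**Algorithm 1**

1. **Input:** $\overline P$ and $\varepsilon\in(0,1]$.
2. **Set:** $\chi_j=g_j/(2M)$ for all $j$.
3. **For** $j=1,\dots,n$: replace $\chi_j$ by a value in $\{0,1\}$ that maximizes $F$, keeping the other entries fixed.
4. **Compute:** $\mathcal S=\{j:\ \chi_j=1,\ \sum_{l\ne j}q_{lj}\chi_l<1\}$.
5. **Output:** $\delta_j=(2+\varepsilon M/g_j)^{-1}$ for $j\in\mathcal S$, and $\delta_j=1/2$ otherwise.

Including the computation of $\mu$, $\kappa$ and $G$, this takes $O(n^3)$ arithmetic operations.

*2) Convergence Analysis:* We first verify the two properties required of $\mathcal S$.

*Lemma 4:* For every $i$, we have $\sum_{j\in\mathcal S}q_{ji}\le2$. The killed walk started from $\mu$ visits $\mathcal S$ with probability at least $1/8$.

*Proof:* After line 2, $\sum_jw_j\chi_j=1/2$ and $\sum_{l\ne j}q_{lj}\chi_l\le\sum_lG(l,j)/(2M)=1/2$. Hence $F\ge1/4$. Since $F$ is affine in each entry, line 3 does not decrease it. Only nodes of $\mathcal S$ contribute positively to the final value, so $\sum_{j\in\mathcal S}w_j\ge1/4$.

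The sum $U(i)=\sum_{j\in\mathcal S}q_{ji}$ is the expected number of distinct nodes of $\mathcal S$ visited by the killed walk from $i$. Line 4 gives $U(i)\le2$ for $i\in\mathcal S$. Conditioning on the first visit to $\mathcal S$, we obtain for every $i$

$$U(i)\le2\Pr\nolimits_i(\text{the killed walk visits }\mathcal S).$$

This gives the first claim. The second follows because $\sum_i\mu_iU(i)=\sum_{j\in\mathcal S}w_j\ge1/4$. ■

*Theorem 3:* For every irreducible column stochastic $\overline P$ and every $\varepsilon\in(0,1]$, the matrix $P=P_\Delta$ produced by Algorithm 1 satisfies

$$\tau(P)\le C\kappa/\varepsilon^2\qquad\text{and}\qquad\hat\mu_j\ge\frac{\mu_j}{1+\varepsilon}\ \text{ for all }j.$$

*Proof:* By Lemma 4, $\sum_j\mu_j/\delta_j=2+\varepsilon\sum_{j\in\mathcal S}w_j\le2+2\varepsilon$. Since $1/\delta_j\ge2$, the bound on $\hat\mu$ follows.

For the mixing time, we show that time averages of $P$ mix quickly, and then that $P^k$ is close to its own time average.

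*Blocks.* Let $X_0,X_1,\dots$ be the chain with matrix $P$. At node $j$, it waits with probability $1-\delta_j$, and otherwise it jumps according to $\overline P$. Mark each jump independently with probability $1/M$. Start a new *block* at time zero and whenever a marked jump lands.

If waiting is ignored, a block is a killed walk. By Lemma 4, the expected duration of a block that starts at $i$ is

$$\sum_j\frac{G(j,i)}{\delta_j}=2M+\varepsilon M\sum_{j\in\mathcal S}q_{ji}\le4M.\tag{8}$$

The starting nodes of successive blocks form a chain with matrix $B=\overline PG/M$. We have $B\mu=\mu$ and $LG=GL=I-B$. For $x\in\mathcal Z$, it follows that $Bx=\overline P(I-B)L^{-1}x/M$. Therefore

$$d(B)\le2\kappa/M=1/16.\tag{9}$$

*Time averages.* For $x\in\mathcal Z$, put $v=\Delta^{-1}G\sum_{r\ge0}B^rx$. Then $(I-P)v=L\Delta v=x$, and (8)–(9) give $\|v\|\le5M\|x\|$. Let $T=\lceil40M\rceil\le41M$ and $A_T=\frac1T\sum_{s=0}^{T-1}P^s$. By Lemma 1,

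$$d(A_T)\le1/4.\tag{10}$$

*Loops at slow nodes.* Call a block *good* if it visits $\mathcal S$. In a good block, let $j$ be the first node of $\mathcal S$ visited. The *loop* of the block is the portion between its first and last times at $j$.

Let $a_t$ be the probability that the chain started at $j$ is next at $j$ at time $t\ge1$, with no marked jump among those $t$ steps. Waiting for one step counts as a return, so $a_1\ge1/2$. The expected time spent at $j$ in a block that starts at $j$ is

$$\lambda=\frac1{1-\sum_ta_t}=\frac{g_j}{\delta_j}\ge\varepsilon M.$$

A loop consists of a geometric number of returns. Its duration has characteristic function $(1-\sum_ta_t)/(1-\sum_ta_te^{\mathrm i\omega t})$, which is the function in (3) with $b_t=\lambda a_t$. Its mean $\sum_ttb_t$ is at most $4M\le T$ by (8). Also $b_1\ge\varepsilon M/2\ge\theta T$, where $\theta=\varepsilon/82$.

Let $N=\lceil C_0/\theta^2\rceil$. Start the chain at any node $i$, and let $\sigma$ be the starting time of the block that follows the $N$th good block.

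By (9) and Lemma 4, the second block of any pair is good with probability at least $1/8-1/16$, given the history before the pair. So the expected number of blocks before $\sigma$ is at most $32N$, and (8) gives $\mathbb E\sigma\le128NM$. For $k=\lceil2048NM\rceil$, we get

$$\Pr(\sigma>k)\le1/16.\tag{11}$$

Record the trajectory up to time $\sigma$, including the type of each step, and erase its $N$ loops. Call the result the *skeleton*. The trajectories with a given skeleton are obtained, each exactly once, by inserting an arbitrary closed path without marked jumps at each of the $N$ places of erasure. The probability of a trajectory is the product of its step probabilities.

Conditionally on the skeleton, the loops are therefore independent, with the duration laws found above. Lemma 3 applies to their total duration $W$. Moreover, the skeleton determines both $X_\sigma$ and $\sigma-W$.

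*Removing the time average.* Put $Q_t=P^t$ for $t\ge0$ and $Q_t=0$ for $t<0$. For $0\le s\le T$, the strong Markov property at $\sigma$ and (11) give

$$\big\|P^{k+s}e_i-\mathbb E[Q_{k+s-\sigma}\,e_{X_\sigma}]\big\|\le1/16.$$

Given the skeleton, passing from $0$ to $s$ in this expectation amounts to replacing $W$ by $W-s$. By Lemma 3, this changes the expectation by at most $1/8$ in norm. Hence $\|P^{k+s}e_i-P^ke_i\|\le1/4$.

Averaging over $s$ gives $\|A_TP^ke_i-P^ke_i\|\le1/4$. Together with (10), this yields

$$\|P^k(e_i-e_l)\|\le\tfrac14+\tfrac14+2d(A_T)\le1$$

for all $i$ and $l$. Thus $\tau(P)\le k=O(\kappa/\varepsilon^2)$. ■

*Corollary 1:* For every irreducible column stochastic $\overline P$,

$$H/8\le\min_\Delta\tau(P_\Delta)\le CH,$$

where the minimum is over $0<\delta_j\le1$.

*Proof:* Combine Lemma 2 with Theorem 1 and Theorem 3 for $\varepsilon=1$. ■

*Corollary 2:* Let $0<\eta<1$. With the weights of Algorithm 1 for $\varepsilon=1$, ratio consensus reaches relative error $\eta$ at every node within $O\big(H\log(2/(\eta\min_j\mu_j))\big)$ steps. Without taking ratios, the best schedule satisfies

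$$\tfrac\eta2H_{\rm u}(\eta)\le k^*(\eta)=O\big(H_{\rm u}(\eta/4)\log(2/\eta)\big).$$

*Proof:* Insert Theorem 3 into Theorem 2. By Lemma 2, $\kappa\le H$ and $\kappa\le H_{\rm u}(1/2)\le H_{\rm u}(\eta/4)$. ■

The first example shows that the dependence on $\varepsilon$ in Theorem 3 is sharp.

*Example 1:* Consider the directed cycle on $n$ nodes. Applying (2) to the indicator of an arc gives $\kappa=\lfloor n^2/4\rfloor/n\in[n/5,n/4]$. For any $\delta_j\in(0,1]$, put $h=\sum_j1/\delta_j\ge n$ and $\rho=\sum_j\hat\mu_j^2$, where $\hat\mu_j=1/(h\delta_j)$. We claim that

$$\tau(P_\Delta)\ge\frac n{160\rho}.\tag{12}$$

If $\rho\ge1/8$, this follows from Theorem 1. Otherwise, place consecutive arcs of lengths $1/\delta_j$ on a circle of circumference $h$. Let $\vartheta_j$ be the start of arc $j$, and put $f_j=e^{2\pi\mathrm i\vartheta_j/h}$.

In one step from $j$, the position $\vartheta$ advances by an amount with mean $1$ and variance $1/\delta_j-1$. For the stationary chain, the advance in $k$ steps thus has mean $k$ and variance at most $kh\rho$. Hence

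$$\big|\mathbb E[f(X_k)\overline{f(X_0)}]\big|\ge1-2\pi^2k\rho/h.$$

Comparison with the integral over the circle gives $|\sum_j\hat\mu_jf_j|\le\pi\rho$. For $k=3\tau(P_\Delta)$, the left side above is therefore at most $(\pi\rho)^2+1/4<1/2$. So $\tau(P_\Delta)\ge h/(12\pi^2\rho)$, which proves (12).

Suppose now that $\hat\mu_j\ge1/((1+\varepsilon)n)$ for all $j$. Then $\hat\mu=(\mathbf 1/n+\varepsilon\nu)/(1+\varepsilon)$ for a probability vector $\nu$, so $\rho\le1/n+\varepsilon^2$. Thus

$$\tau(P_\Delta)\ge\tfrac1{320}\min\{n^2,\ n/\varepsilon^2\}.$$

This matches Theorem 3 whenever $n\ge\varepsilon^{-2}$. It also shows that every doubly stochastic $P_\Delta$ needs at least $n^2/320$ steps, whereas Algorithm 1 with $\varepsilon=1$ needs $O(n)$. □

*Example 2:* The cost of double stochasticity can be exponential. Take $n\ge4$, with edges $j\to j+1$ for $j<n$ and $j\to1$ for $j>1$. Node $1$ is reached from anywhere in expected time at most $2$. As in Lemma 2, $e_i-e_1=Lv$ with $\|v\|\le2$, so $\kappa\le4$. Algorithm 1 with $\varepsilon=1$ therefore mixes in $O(1)$ steps.

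On the other hand, $\mu_n=2^{2-n}\mu_1$. A doubly stochastic $P_\Delta$ thus has $\delta_n\le2^{2-n}$, which gives $d(P_\Delta^k)\ge1-k2^{2-n}-1/n$. Its mixing time is at least $2^{n-4}$. □

### B. Algorithm 2

Algorithm 1 needs the whole graph. The next algorithm needs only out-degrees, a common clock, private random bits, and an upper bound on $\kappa$. Randomly chosen nodes temporarily keep everything they receive. The right density of such nodes is unknown, so a range of dyadic densities is tried in turn.

*1) Algorithm Formulation:* Fix an integer $T\ge64\kappa$, and let $m=\lceil\log_2(12T)\rceil$. Time is divided into epochs of $8T$ steps, which are labeled cyclically by $r=1,\dots,m$.

**Algorithm 2**

In an epoch with label $r$, **each node** $j$ **does:**

1. **Draw:** become *frozen* with probability $2^{-r}$, independently of other nodes and epochs.
2. **Output** for the first $2T$ steps: $\delta_j=1/2$.
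3. **Output** for the last $6T$ steps: $\delta_j=0$ if frozen, and $\delta_j=1/2$ otherwise.

*2) Convergence Analysis:* All self-weights are positive, so $y_j[k]>0$ at all times.

*Theorem 4:* Under Algorithm 2, for every $u$ and $k$,

$$\mathbb E\sum_jy_j[k]\,\Big|\frac{x_j[k]}{y_j[k]}-\overline u\Big|\le\Big(\frac{127}{128}\Big)^{\lfloor k/(8mT)\rfloor}\|u-\overline u\mathbf 1\|.$$

*Proof:* In this proof, walks use the matrix $\widetilde P=(I+\overline P)/2$. Lemma 1 with $K=2\kappa$ gives

$$d\Big(\frac1T\sum_{t=0}^{T-1}\widetilde P^t\Big)\le\frac1{16}.\tag{13}$$

Let $\mathcal R[a,b)$ be the set of nodes visited by a walk $Y$ at times $a\le t<b$. Let $\ell\le3T$ be an integer median of $|\mathcal R[0,3T)|$ for the stationary walk. Consider an epoch with label $r=\lceil\log_2(4\ell)\rceil\le m$. Its freezing probability $p$ satisfies $1/8<\ell p\le1/4$.

Let $\Pi$ be the product of the matrices in this epoch. Given the frozen set, $\Pi e_i$ is the law of a walk from $i$ that stops on its first visit to a frozen node at a time $t\ge2T$, or at time $8T$ if this comes first.

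Fix nodes $i$ and $l$. We couple walks $Y$ from $i$ and $Y^*$ from $l$, independently of the frozen set, by shift-coupling [13]. Run each for a uniform number of steps in $\{0,\dots,T-1\}$, and couple their endpoints maximally. If the endpoints agree, use the same steps afterwards. By (13), with probability at least $15/16$ there is an integer $s$ with $|s|<T$ such that $Y^*_t=Y_{t+s}$ for all $t\ge T$.

For each $0\le a<T$, we have

$$\mathcal R[T,3T)\subseteq\mathcal R[a,a+3T),\qquad\mathcal R[3T,7T)\supseteq\mathcal R[3T+a,6T+a).$$

Averaging over $a$ and using (13), we find that $|\mathcal R[T,3T)|\le\ell$ with probability at least $7/16$. Given $Y_0,\dots,Y_{3T}$, we likewise have $|\mathcal R[3T,7T)|\ge\ell$ with probability at least $7/16$. Both events occur and the coupling succeeds with probability at least $(7/16)^2-1/16\ge1/8$.

In that case, let $\mathcal B$ consist of the first $\ell$ distinct nodes visited by $Y$ from time $3T$ on. Suppose that exactly one node of $\mathcal R[T,3T)\cup\mathcal B$ is frozen, and that it lies in $\mathcal B$. Then both walks stop at that node. This happens with probability at least $\ell p(1-2\ell p)\ge1/16$.

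Hence $\mathbb E\|\Pi(e_i-e_l)\|\le2\cdot\frac{127}{128}$. By convexity, $\mathbb E\|\Pi x\|\le\frac{127}{128}\|x\|$ for every $x\in\mathcal Z$. The other epochs do not increase norms, and the epochs are independent. Applying this to $x[k]-\overline uy[k]\in\mathcal Z$ completes the proof. ■

If $T=O(\kappa)$, the expected error halves within $O(H\log(2+H))$ steps. By Theorem 1, this is optimal up to the logarithm.

*Example 3:* On the directed cycle, one may take $T=16n$. The nodes then halve the expected error in $O(n\log n)$ steps, although they all follow the same rule. □

### C. Comparison to Existing Work

The algorithms of [1] are distributed and produce a doubly stochastic matrix. Examples 1 and 2 show that every such output can be quadratically, or even exponentially, slower than the best matrix of the same form. Algorithm 1 gives up double stochasticity and distributed computation to reach the optimal order.

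Aldous [6], Peres and Sousi [7], and Oliveira [8] related the mixing time of lazy or continuous-time reversible chains to hitting times of large sets. The threshold $1/2$ was handled in [9]. For general chains, [7], [8], [10], [11] give analogous results for time averages or stopping rules, and Chatterjee [14] relates an $\ell_2$ counterpart of $\kappa$ to empirical averages. In particular, it was already known that a node can reach order $H$ by storing a running sum. Theorem 3 shows that neither extra memory nor time variation is needed.

Boczkowski, Peres and Sousi [15] discovered that self-weights can change the order of the mixing time in an Eulerian directed graph. In their example it falls from $n^2$ to $n^{3/2}$. Corollary 1 identifies the best order on every graph. Unlike theirs, our self-weights may be close to one.

Olesker-Taylor and Zanetti [4] accelerate mixing by allowing the same kind of one-sided change of the stationary vector as in Theorem 3. They reweight the edges of an undirected graph. Gerencsér and Hendrickx [16] accelerate directed cycles by adding edges. Neither operation is available in (1).

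The selection of $\mathcal S$ uses the standard methods of alteration and conditional expectations [17].

## V. Concluding Remarks

For a fixed strongly connected directed graph, the best mixing time obtainable through self-weights is, up to universal constants, the hitting time of large sets. A time-invariant choice attains this order. Keeping the stationary vector within a one-sided factor $1+\varepsilon$ costs a factor of order $\varepsilon^{-2}$ in the worst case.

The constants in our upper bounds are large, and we have not tried to optimize them. We do not know whether the logarithm in Algorithm 2 is necessary, or whether order-optimal time-invariant weights can be found by a distributed iteration with short messages.
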